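\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE \bf A Short Proof of the Lossless Approximation Theorem \\ for Linear Dissipative Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Sandberg, Delvenne, and Doyle: a causal linear time-invariant system is dissipative exactly when its impulse response is, on every finite interval, an $L_2$-limit of impulse responses of finite-dimensional lossless systems. We multiply the impulse response by $1-t/T$ and expand it in a cosine series on $[0,T]$. Up to a positive factor, each coefficient is the work absorbed from two sinusoidal inputs, so the partial sums describe banks of undamped oscillators. The impulse response need only be locally square integrable, which is less than was originally assumed. As by-products, we obtain the theorem for several ports and, for bounded scalar impulse responses, an explicit bound on the number of states.
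\end{abstract}

\section{Introduction}

How energy-conserving dynamics can give rise to dissipation is an old question in statistical physics. Sandberg, Delvenne, and Doyle \cite[Theorem~1]{SDD06} gave an answer for linear systems, in the framework of Willems \cite{Willems72}. For impulse responses $g\in L_1\cap L_2(0,\infty)$ with $g'\in L_1(0,\infty)$, they showed that the dissipative systems are precisely those that finite-dimensional lossless systems can imitate, to any accuracy and for any finite time.

Their proof expands $g$ in a cosine series on a long interval. Some coefficients may be negative, and such terms have no lossless realization. Most of the effort goes into showing that these terms can be deleted. This takes the positive-real criterion, a tail estimate for $g$, a decay estimate for the coefficients, and a splitting of the series that balances the two estimates. The journal version \cite[Theorem~2]{SDD11} allows several ports and repairs the coefficients by perturbing them. Another route can be assembled from the literature on open systems. One first represents $g$ by a continuum of oscillators, using Bochner's theorem as Figotin and Schenker do \cite{FS05}, or using the positive-real criterion and Fourier inversion. One then cuts off the frequencies and applies a quadrature rule, see for instance \cite{dVSW15}.

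Here we need neither a repair nor a continuum of oscillators. In particular, we expand $(1-t/T)g(t)$ in place of $g(t)$. Its cosine coefficients on $[0,T]$ are nonnegative by the very definition of dissipativity, applied to the inputs $\cos\omega t$ and $\sin\omega t$. The only fact we take from Fourier analysis is that the cosines form a basis of $L_2[0,T]$, which \cite{SDD06} also uses. The derivative of $g$ and its decay at infinity play no role, so those assumptions can be dropped.

The ingredients are classical. The triangular weight is Fej\'er's. That it appears when a positive definite kernel is tested on a truncated exponential is the opening step of a standard proof of Bochner's theorem, see Cram\'er \cite{Cramer39}. Expanding a compactly supported positive definite function in a Fourier series is also a familiar device. The oscillator realization and the energy argument for the easy direction are those of \cite{SDD06}. Our contribution is the observation that this opening step can replace the entire analysis of negative coefficients. We are not aware of an earlier proof of the theorem along these lines.

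The paper is arranged in the following way. Section~\ref{sec:lossless} recalls the lossless/causal systems, and Section~\ref{sec:approx} states the theorem and describes the approximation. The whole proof consists of Proposition~\ref{prop:bank} and Appendix~\ref{app:main}. Sections~\ref{sec:order} and~\ref{sec:ports} are supplements on the number of states and on systems with several ports.

\section{Lossless/Causal Systems and Cosine Sums}
\label{sec:lossless}

Inputs and outputs are real, and they are scalar until Section~\ref{sec:ports}. We write $j$ for the imaginary unit. The approximating class is the one in \cite{SDD06}.

\begin{definition}
\label{def:lossless}
A system
\begin{equation*}
\dot x(t)=Jx(t)+Bu(t),\qquad y(t)=B^\top x(t),\qquad x(t)\in\mathbb R^n,
\end{equation*}
is \emph{lossless/causal} if $J$ is skew-symmetric and the pair $(J,B)$ is controllable.
\end{definition}

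Its impulse response is $B^\top e^{Jt}B$. Skew-symmetry gives $\frac{d}{dt}\frac12|x|^2=yu$, so that, starting from $x(0)=0$,
\begin{equation}
\int_0^T y(t)u(t)\,dt=\tfrac12|x(T)|^2\ge 0.
\label{eq:energy}
\end{equation}
The only examples we need are the usual banks of oscillators.

\begin{proposition}
\label{prop:bank}
Let $c_1,\dots,c_m>0$, and let $\nu_1,\dots,\nu_m\ge0$ be distinct. Then $\sum_k c_k\cos\nu_kt$ is the impulse response of a lossless/causal system with at most $2m$ states.
\end{proposition}

\begin{proof}
The term $c_k\cos\nu_kt$ is realized by
\begin{equation*}
J_k=\begin{pmatrix}0&-\nu_k\\ \nu_k&0\end{pmatrix},\qquad
B_k=\begin{pmatrix}\sqrt{c_k}\\0\end{pmatrix},
\end{equation*}
or by the scalars $J_k=0$, $B_k=\sqrt{c_k}$ if $\nu_k=0$. Let $J=\operatorname{diag}(J_k)$ and stack the $B_k$ to form $B$. The eigenvalues of $J$ are simple. Hence each eigenvector of $J^\top=-J$ lies in one block, where it is a multiple of $(1,\pm j)^\top$ or of $1$. None is annihilated by $B^\top$, which is the eigenvector test for controllability.
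\end{proof}

\section{Lossless/Causal Approximations from Sinusoidal Inputs}
\label{sec:approx}

\subsection{Dissipative systems with memory}

Let $G$ be the system $y(t)=\int_0^t g(t-s)u(s)\,ds$, where $g$ is \emph{locally square integrable}, that is, $g\in L_2[0,T]$ for all $T>0$. The work that an input $u$ does on $G$ up to time $T$ is
\begin{equation*}
W_T(g,u)\triangleq\int_0^T y(t)u(t)\,dt=\int_0^T\!\!\int_0^t u(t)g(t-s)u(s)\,ds\,dt.
\end{equation*}
The Cauchy--Schwarz inequality, applied to the inner integral, gives
\begin{equation}
|W_T(g,u)|\le\|g\|_{L_2[0,T]}\,\|u\|_{L_2[0,T]}\,\|u\|_{L_1[0,T]}.
\label{eq:cs}
\end{equation}

\begin{definition}
The system $G$ is \emph{dissipative} if $W_T(g,u)\ge0$ for every $T>0$ and every $u\in L_2[0,T]$.
\end{definition}

Since the work is a bounded quadratic form in $u\in L_2[0,T]$, admitting only continuous or only smooth inputs gives the same notion.

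The next statement contains Theorem~1 of \cite{SDD06}, which is the case $g\in L_1\cap L_2(0,\infty)$, $g'\in L_1(0,\infty)$.

\begin{theorem}
\label{thm:main}
Let $g$ be locally square integrable. Then $G$ is dissipative if and only if, given any $\epsilon>0$ and $\tau>0$, some lossless/causal system has an impulse response $g_\tau$ with
\begin{equation}
\|g-g_\tau\|_{L_2[0,\tau]}\le\epsilon.
\label{eq:approx}
\end{equation}
\end{theorem}

\begin{proof}
Both directions are proved in Appendix~\ref{app:main}.
\end{proof}

\subsection{The approximation}

The proof is constructive. For a large $T\ge\tau$ it uses the tapered impulse response and its cosine sums,
\begin{equation}
\begin{gathered}
f(t)\triangleq\Big(1-\frac tT\Big)g(t),\qquad
f_N(t)\triangleq\frac{a_0}{2}+\sum_{k=1}^N a_k\cos\omega_kt,\\
\omega_k\triangleq\frac{k\pi}{T},\qquad
a_k\triangleq\frac2T\int_0^T f(t)\cos\omega_kt\,dt .
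\end{gathered}
\label{eq:series}
\end{equation}
The identity (\ref{eq:key}) in the proof says that
\begin{equation}
a_k=\frac{2}{T^2}\big[W_T(g,\cos\omega_kt)+W_T(g,\sin\omega_kt)\big].
\label{eq:coefwork}
\end{equation}
Thus the strength of each oscillator can be measured: drive $G$ from rest at the frequency of that oscillator, once in each of two phases, and record the work. The following example shows that, without the taper, negative coefficients can occur however large $T$ is.

\begin{example}
Let $g(t)=(1+t)e^{-t}$. Its transfer function is positive real, with $\re\hat g(j\omega)=2/(1+\omega^2)^2$, so $G$ is dissipative. Two integrations by parts and the Riemann--Lebesgue lemma give
\begin{equation*}
\omega_k^2\int_0^T g(t)\cos\omega_kt\,dt=(-1)^{k+1}Te^{-T}+o(1),\qquad k\to\infty.
\end{equation*}
For every $T$, then, $g$ has infinitely many negative cosine coefficients on $[0,T]$, whereas $f$ has none.
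\end{example}

\begin{remark}
If $G$ is dissipative and $g\in L_1(0,\infty)$, dividing (\ref{eq:key}) by $T$ and letting $T\to\infty$ gives $\re\hat g(j\omega)\ge0$. The proofs in \cite{SDD06,SDD11} start from this inequality and must then return to a finite interval. We save both passages by keeping $T$ finite.
\end{remark}

\section{Order of the Approximations}
\label{sec:order}

It is noted in \cite{SDD11} that the number of states in the construction there is proportional to $\tau/\epsilon^2$. We obtain a bound of this form by keeping a random sample of our oscillators. The sampling argument is Maurey's \cite{Pisier81}; it is applied to cosine expansions of kernels in \cite{RR07}. We assume that $g$ is bounded, as it is under the hypotheses of \cite{SDD06}.

\begin{proposition}
Let $G$ be dissipative, with $|g(t)|\le M$ for all $t\ge0$. For any $\epsilon,\tau>0$ and any integer $m>\tau M^2/\epsilon^2$, the bound (\ref{eq:approx}) is met by a lossless/causal system with at most $2m$ states.
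\end{proposition}

\begin{proof}
Define $\eta>0$ by $\eta^2+\tau M^2/m=\epsilon^2$. By Appendix~\ref{app:main}, there are $T$ and $N$ with $\|g-f_N\|_{L_2[0,\tau]}<\eta$, and the numbers $c_0=a_0/2$ and $c_k=a_k$, $k\ge1$, are nonnegative. The Fej\'er means of the even $2T$-periodic extension of $f$ are averages of that function, so they are bounded by $M$. At $t=0$ this reads
\begin{equation*}
\sum_{k=0}^{K}\Big(1-\frac{k}{K+1}\Big)c_k\le M.
\end{equation*}
Dropping the terms with $k>N$ and letting $K\to\infty$, we get $S\triangleq\sum_{k=0}^Nc_k\le M$.

If $S=0$, then $\|g\|_{L_2[0,\tau]}<\epsilon$, and a small positive constant serves as $g_\tau$. Otherwise, draw $\nu_1,\dots,\nu_m$ independently, each equal to $\omega_k$ with probability $c_k/S$, $0\le k\le N$. The sum $h(t)=(S/m)\sum_i\cos\nu_it$ has mean $f_N(t)$ and variance at most $M^2/m$. Hence
\begin{equation*}
\mathbf E\,\|g-h\|^2_{L_2[0,\tau]}\le\|g-f_N\|^2_{L_2[0,\tau]}+\frac{\tau M^2}{m}<\epsilon^2 .
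\end{equation*}
Pick an outcome with error below $\epsilon$, merge equal frequencies, and apply Proposition~\ref{prop:bank}.
\end{proof}

\section{Systems with Several Ports}
\label{sec:ports}

Now let $u(t),y(t)\in\mathbb R^p$ and $g(t)\in\mathbb R^{p\times p}$. The work rate is $u^\top y$, the matrix $B$ in Definition~\ref{def:lossless} has $p$ columns, and matrices carry the Frobenius norm.

\begin{theorem}
\label{thm:ports}
Theorem~\ref{thm:main} holds for every $p\times p$ impulse response with locally square integrable entries.
\end{theorem}

\begin{proof}
The changes to the scalar proof are given in Appendix~\ref{app:ports}.
\end{proof}

By the Cauchy--Schwarz inequality, (\ref{eq:approx}) implies that the two outputs satisfy $|y(t)-y_\tau(t)|\le\epsilon\|u\|_{L_2[0,t]}$ for $0\le t\le\tau$. This is the form of approximation used in \cite[Theorem~2]{SDD11}.

\section{Conclusions}

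We proved the lossless approximation theorem of \cite{SDD06} from one identity for the work done by sinusoids and the $L_2$-convergence of cosine series. A linear taper makes every coefficient nonnegative, so no estimate of the coefficients is required. The argument covers all locally square integrable impulse responses, with any finite number of ports.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\emph{If.} Fix $T>0$ and $u\in L_2[0,T]$, and take $g_\tau$ as in (\ref{eq:approx}) with $\tau=T$. By (\ref{eq:energy}) and (\ref{eq:cs}),
\begin{equation*}
W_T(g,u)=W_T(g_\tau,u)+W_T(g-g_\tau,u)\ge-\epsilon\,\|u\|_{L_2[0,T]}\|u\|_{L_1[0,T]}.
\end{equation*}
Letting $\epsilon\to0$ gives $W_T(g,u)\ge0$.

\medskip
\noindent\emph{Only if.} Let $f(t)=(1-t/T)g(t)$, where $T\ge\tau$ is so large that
\begin{equation*}
\|g-f\|_{L_2[0,\tau]}\le\frac{\tau}{T}\,\|g\|_{L_2[0,\tau]}<\epsilon .
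\end{equation*}
For every real $\omega$, dissipativity and the subtraction formula for the cosine give
\begin{equation}
\begin{aligned}
0&\le W_T(g,\cos\omega t)+W_T(g,\sin\omega t)\\
&=\int_0^T\!\!\int_0^t g(t-s)\cos\omega(t-s)\,ds\,dt\\
&=\int_0^T(T-r)\,g(r)\cos\omega r\,dr
=T\int_0^T f(r)\cos\omega r\,dr .
\end{aligned}
\label{eq:key}
\end{equation}
Here we put $r=t-s$ and integrated over $t\in[r,T]$ first, which is allowed since $g\in L_1[0,T]$. So all cosine coefficients $a_k$ of $f$ on $[0,T]$ are nonnegative.

The partial sums $f_N$ in (\ref{eq:series}) converge to $f$ in $L_2[0,T]$. Hence $\|g-f_N\|_{L_2[0,\tau]}<\epsilon$ for some $N$. This strict inequality persists if any zeros among $a_0,\dots,a_N$ are replaced by sufficiently small positive numbers. By Proposition~\ref{prop:bank}, the resulting sum is the required $g_\tau$. \qed

\section{Proof of Theorem~\ref{thm:ports}}
\label{app:ports}

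The `if' direction is unchanged. For the converse, choose $T$ and $f$ as in Appendix~\ref{app:main}, and extend $f$ to $[-T,T]$ by $f(-t)=f(t)^\top$ for $t>0$. The Fourier coefficients
\begin{equation*}
F_k=\frac1{2T}\int_{-T}^T f(t)e^{-j\omega_kt}\,dt,\qquad \omega_k=\frac{k\pi}{T},
\end{equation*}
are Hermitian, and $F_{-k}=\overline{F_k}$. For $v\in\mathbb C^p$ and $u(t)=e^{j\omega_kt}v$, the computation (\ref{eq:key}) becomes
\begin{align*}
0&\le W_T(g,\re u)+W_T(g,\im u)\\
&=\re\int_0^T(T-r)\,v^*g(r)v\,e^{-j\omega_kr}\,dr=T^2\,v^*F_kv .
\end{align*}
So every $F_k$ is positive semidefinite. As before, some partial sum
\begin{equation*}
F_0+\sum_{k=1}^N\re\big(2F_ke^{j\omega_kt}\big),
\end{equation*}
with real parts taken entrywise, is at distance less than $\epsilon$ from $g$ in $L_2[0,\tau]$. After adding a small positive multiple of $I$ to each of $F_0,\dots,F_N$, we may assume that they are positive definite.

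Realize the constant term by $J_0=0$ and $B_0=F_0^{1/2}$. For $k\ge1$, write $2F_k=L_k^*L_k$ with $L_k\in\mathbb C^{p\times p}$ invertible. The $k$th term is the impulse response of $\dot z=j\omega_kz+L_ku$, $y=\re(L_k^*z)$, whose real form is
\begin{equation*}
J_k=\begin{pmatrix}0&-\omega_kI\\ \omega_kI&0\end{pmatrix},\qquad
B_k=\begin{pmatrix}\re L_k\\ \im L_k\end{pmatrix}.
\end{equation*}
Combine the blocks as in Proposition~\ref{prop:bank}. Their spectra are disjoint, and $B_0$ is invertible. For $k\ge1$, the eigenvectors of $J_k$ are $(w,\pm jw)$ with $w\ne0$, and $B_k^\top$ maps them to $L_k^\top w\ne0$ and $L_k^*w\ne0$. The eigenvector test therefore shows that the combined system is controllable, and so it is lossless/causal. \qed

\end{document}
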